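# Stable Self-Supervised Disentanglement via Approximate Rotational Equivariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Cluster-Dependent Rotational Equivariance for Disentanglement (CD-RED) represents each augmentation by a learned planar rotation, and its feature angles are provably affine in the latent factors. This guarantee has two limitations: (i) the loss must be exactly zero; (ii) for continuous augmentations, the training set must contain pairs that differ in a single factor, by incommensurable or arbitrarily small amounts. We remove both. For every data distribution, including a finite training set, and all measurable encoders and rotation heads, an equivariance loss $\varepsilon$ under uniform augmentations forces the features within mean-square error $84\varepsilon/\lambda$ of features with affine angles. Here $\lambda$ is the spectral gap of the augmentation graph at half strength, and the constant does not depend on the number of factors. Both the rate $\varepsilon/\lambda$ and the strength one half are optimal. We also show that the anti-collapse loss of CD-RED permits complete collapse at arbitrarily small loss on every finite training set, and that a signed version restores strong disentanglement at the same rate.

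## 1 Introduction

A disentangled representation stores each factor of variation in its own coordinates (Higgins et al., 2018). Unlabeled samples alone do not determine such a representation (Locatello et al., 2019). Augmentations supply extra information: invariance to them isolates content (von Kügelgen et al., 2021), and structured families of them separate style factors (Eastwood et al., 2023).

Equivariant methods ask that each augmentation move the features predictably, for instance by a rotation (Gupta et al., 2023). Our starting point is CD-RED (Anonymous), which gives each factor a plane and learns a *head* that maps the augmentation parameter to a rotation angle. Its main result (Propositions 2 and 3 there) is that, at zero loss, the head is linear and the feature angle is an affine function of the factor.

Training never reaches zero loss, so one wants to know what a small loss implies. The existing proof first shows that the head is linear, using a density argument, and then transfers linearity to the features. That route cannot give an error proportional to the loss. On every finite training set, the nonlinearity of the head can exceed the loss by an arbitrarily large factor (Proposition 3c). We show that the features are nevertheless stable, by extracting a slope from the head without showing that the head is close to linear.

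Our contributions are the following:

- **Stable weak disentanglement**, with error $O(\varepsilon/\lambda)$, for arbitrary data and without continuity, incommensurability or axis-aligned pairs (Proposition 1).
- **Stable strong disentanglement**: the feature angle recovers the factor in mean square, and a signed margin keeps the slope away from zero (Proposition 2).
- **Optimality** of the rate and of the connectivity condition, and failure of the unsigned margin (Proposition 3).
- **Extensions** to augmentations that move several factors, including the case where no single-factor augmentation is available (Propositions 4 and 5).

## 2 Preliminary and Related Work

We study one rotation plane at a time. Write a sample as $x=\varphi(z,w)$. Here $z\in\mathbb R^k$ holds the factors assigned to the plane, and $w$, in a standard Borel space, holds everything else. Until Section 4.3 we take $k=1$. The law of $(z,w)$ is arbitrary: it may be the empirical law of a training set, and the factors may be dependent.

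CD-RED assigns each sample one of finitely many cluster labels $\ell=\ell(z,w)$ and aligns the cluster by an orthogonal matrix $H_\ell$. Let $f$ be the unit-norm encoder and $\omega$ the target radius. Identifying the plane with $\mathbb C$, put
$$F_\ell(z,w)=[H_\ell f(\varphi(z,w))]_{\rm plane}/\omega .$$
We write $F$ for the value at the random sample. All maps are assumed measurable.

**Augmentations.** Let $Q=[-M,M]^k$. The following assumption holds throughout.

**Assumption 1.** *An augmentation sends $(z,w)$ to $(z+t,\tilde w)$. The displacement $t\in Q$ is independent of $(z,w,\tilde w)$, and its law is at least $\alpha$ times the uniform law on $Q$, for some $\alpha\in(0,1]$. The predicted angle is a function $g(t)$.*

The learner need not know $t$. As in CD-RED, the head may read a parameter related to $t$ by an unknown continuous bijection. The other augmentations produce $\tilde w$ and may depend on the sample in any way.

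**Losses.** The plane contributes the following terms to the equivariance, radius and margin losses:
$$\varepsilon=\mathbb E\big|F_\ell(z+t,\tilde w)-e^{ig(t)}F\big|^2,\qquad \rho=\mathbb E(|F|-1)^2,\qquad \mathcal L_{\rm theta}=\mathbb E\big(\kappa|t|-|g(t)|\big)_+ .$$
Here $\kappa>0$. Any user-defined margin of at least $\kappa|t|$ gives a loss at least as large.

**Disentanglement error.** For a slope $c$ shared by all clusters, define
$$\mathcal E(c)=\min_{\beta_\ell\in\mathbb C}\mathbb E\big|F-\beta_\ell e^{ic\cdot z}\big|^2=\mathbb E\operatorname{Var}\big(e^{-ic\cdot z}F\mid\ell\big).$$
Thus $\mathcal E(c)=0$ means that, within each cluster, the plane ignores $w$ and rotates linearly with $z$. Let $\mathcal E^*(c)$ be the same minimum over $|\beta_\ell|=1$. Normalizing the optimal $\beta_\ell$ adds $\mathbb E(1-|\beta_\ell|)^2\le2\rho+2\mathcal E(c)$ to the error, so
$$\mathcal E^*(c)\le3\mathcal E(c)+2\rho.\tag{1}$$

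**Existing guarantees.** CD-RED proves $\mathcal E(c)=0$ when $\varepsilon=0$, the clusters are connected and $g$ is continuous. Its Corollary 1 also needs training pairs with equal $w$ whose differences in $z$ have an irrational ratio or tend to zero. If two or more factors are sampled from a joint density, such pairs almost surely do not exist. Its Lemma 5 bounds the nonlinearity of a Lipschitz head, but still at zero loss. Schmidt et al. (2025) identify general linear group actions, also at an exact optimum.

The closest approximate results concern alignment losses. Klindt et al. (2026) treat Gaussian latents. Nicollier et al. (2026) treat smooth laws whose coordinates span the first eigenspace of a diffusion, under exact distribution matching. Our results concern the equivariance loss with an unknown head, and ask only that the data law have a spectral gap.

## 3 Half-Strength Connectivity

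Two observations drive the analysis. First, samples that share augmented views force the head to be almost quasi-periodic. Second, all approximate quasi-periods of length at most $M$ can be explained by common frequencies.

### 3.1 The Spectral Gap

Let $u$ be uniform on $Q$ and independent of $(z,w,\tilde w)$. The view at strength $\vartheta\in(0,1]$ is $V_\vartheta=(\ell,\,z+\vartheta u,\,\tilde w)$.

**Definition 1** (Gap). *Let $\lambda(\vartheta)$ be the largest number in $[0,1]$ such that*
$$\mathbb E\operatorname{Var}(\psi\mid V_\vartheta)\ge\lambda(\vartheta)\,\mathbb E\operatorname{Var}(\psi\mid\ell)$$
*for all square-integrable $\psi=\psi(z,w)$. Write $\lambda=\lambda(1/2)$.*

This is the within-cluster spectral gap of the walk from a sample to a view and back, a form of the augmentation graph of HaoChen et al. (2021). For a finite training set, it is positive exactly when overlapping views connect each cluster. The reduced strength appears only in the analysis, and training is unchanged.

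The gap need not shrink as factors are added.

**Lemma 1** (Independent factors). *Suppose that in each cluster $(z,w)$ consists of independent scalar factors, each shifted by its own independent uniform displacement in $[-M,M]$. Suppose each factor lies in an interval of length $D\ge M$, and each of the $N=\lceil4D/M\rceil$ equal cells of that interval has mass between $1/(bN)$ and $b/N$. Then $\lambda\ge M^2/(700\,b^3D^2)$, whatever the number of factors.*

This covers uniform laws and fine grids.

### 3.2 The Frequencies of a Head

Put $h=e^{ig}$ and $Q_s=Q\cap(Q-s)$, and let $\operatorname{avg}$ denote the uniform average. For $|\zeta|=1$, define
$$J(s,\zeta)=\operatorname{avg}_{t\in Q_s}|h(t+s)-\zeta h(t)|^2 .$$
Suppose two samples at distance $s$ share views, and their features differ by the phase $\zeta$. Then a small loss makes $J(s,\zeta)$ small. Our main tool is a probability measure $P$, depending only on $h$, such that
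$$\int|e^{ic\cdot s}-\zeta|^2\,dP(c)\le K\,J(s,\zeta)\qquad\text{for all }s\in2\vartheta Q,\ |\zeta|=1.\tag{2}$$
For $k=1$ and $\vartheta=1/2$, every measurable head has such a measure with $K=21$ (Lemma 3). For a head of small range, a point mass suffices (Lemma 4).

## 4 Theoretical Results

Proofs are in Appendix A. The letter $C$ denotes an absolute constant, and any gap in a denominator is assumed positive.

### 4.1 Augmentations That Move a Single Factor

**Proposition 1** (Stable Weak Disentanglement). *For every measurable head $g$ there is a probability measure $P$ on $\mathbb R$ such that, for every data law and encoder,*
$$\int\mathcal E(c)\,dP(c)\le\frac{84\,\varepsilon}{\alpha\lambda}.$$
*In particular, some slope $c$ satisfies this bound. If $g$ is $L$-Lipschitz, some $|c|\le7L$ has $\mathcal E(c)\le147\,\varepsilon/(\alpha\lambda)$.*

The losses of the planes sum to at most the total equivariance loss $\mathcal L_{\rm equi}$. The total error over all planes $j$ is therefore at most $84\,\mathcal L_{\rm equi}/\min_j\alpha_j\lambda_j$.

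Control of the slope matters, because a very large $c$ can fit arbitrary phases on a generic finite set. To read the factor from the angle, we need a slope that is small enough to avoid wrap-around and is also bounded away from zero. For the first we use a range constraint on $g$, as CD-RED does. For the second we introduce the signed margin
$$\mathcal L_{\rm sign}=\mathbb E\big(\kappa|t|-\operatorname{sgn}(t)\,g(t)\big)_+ ,$$
whose only extra input is the direction of the augmentation.

**Proposition 2** (Stable Strong Disentanglement). *Suppose that in cluster $\ell$ the factor $z$ lies in an interval of length $D$ with midpoint $m_\ell$, and that $|g|\le\gamma\le\min\{\pi/4,\ \pi M/(2D)\}$. Define the readout error*
$$\mathcal R(c)=\inf_{|\beta_\ell|=1}\mathbb E\big(\operatorname{Arg}(\bar\beta_\ell F)-c\,(z-m_\ell)\big)^2,$$
*where $\operatorname{Arg}\in(-\pi,\pi]$ and $\operatorname{Arg}0=0$.*

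*(a) There is a slope $|c|\le2\gamma/M$, depending only on $g$, with*
$$\mathcal E(c)\le\frac{42\,\varepsilon}{\alpha\lambda},\qquad \mathcal R(c)\le C\Big(\frac{\varepsilon}{\alpha\lambda}+\rho\Big).$$

*(b) If $\kappa\le\gamma/M$, there is a slope $c\in[\kappa,\,2\gamma/M]$ with*
$$\mathcal R(c)\le C\,\frac{\varepsilon+\rho+\mathcal L_{\rm sign}}{\alpha\lambda}.$$

In (b), the feature angle divided by $c$ recovers the centered factor, with mean-square error at most $\kappa^{-2}$ times the displayed bound. When $D\ge2M$, the range condition is Eq. (13) of CD-RED with $\eta=1/2$ and data variation $D$.

At zero loss, the same tools recover the exact theory under weaker hypotheses. Call two samples *linked* if they share a cluster, $|z-z'|\le M$, and their laws of $\tilde w$ are not mutually singular. Linked samples may differ in every factor.

**Corollary 1** (Exact case). *Let the data law be supported on countably many samples of positive mass, and let $\varepsilon=\rho=0$. Let $G$ be the closed subgroup of $\mathbb R$ generated by the differences $z'-z$ of linked samples. There is a slope $c$ such that:*

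1. *$F'=e^{ic(z'-z)}F$ for all linked samples.*
2. *$e^{i(g(t)-ct)}$ agrees almost everywhere on $Q$ with a $G$-periodic function.*

*Suppose also that $g$ is continuous and $g(0)=0$. If $G=\mathbb R$, then $g(t)=ct$. If $G\neq\{0\}$, $\mathcal L_{\rm theta}=0$ and $|g|\le\gamma\le\pi/4$, one can take $\kappa\le|c|\le2\gamma/M$.*

Either arithmetic hypothesis of CD-RED implies $G=\mathbb R$. Such a hypothesis serves to linearize the head, and the features of linked samples are affine without it.

### 4.2 Optimality

**Proposition 3** (Limits of Stability). *There are examples with $t$ uniform and $\rho=0$ that show the following.*

*(a) **The rate is optimal.** For every $D\ge M$, with $z$ uniform on $[0,D]$, there are a linear head and smooth encoders with arbitrarily small $\varepsilon>0$ and $\inf_c\mathcal E(c)\ge\varepsilon/(C\lambda)$.*

*(b) **Half strength is optimal.** For every $\vartheta\in(1/2,1]$, there are three training points with $\lambda(\vartheta)>0$, a smooth increasing head and a smooth encoder with $\varepsilon=0$ and $\inf_c\mathcal E(c)>0$.*

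*(c) **The head obeys no linear bound.** For every finite training set, there are smooth encoders and smooth, increasing, uniformly Lipschitz heads for which $\varepsilon^{-1}\min_{c,c'}\mathbb E(g(t)-ct-c')^2$ is arbitrarily large.*

*(d) **The unsigned margin permits collapse.** For every finite training set, there are continuous encoders and heads with $g(0)=0$, $|g|\le\kappa M$, $\mathcal L_{\rm theta}=0$ and arbitrarily small $\varepsilon$, such that $F$ is constant on the training set.*

Part (d) shows that Proposition 2(b) is false with $\mathcal L_{\rm theta}$ in place of $\mathcal L_{\rm sign}$.

### 4.3 Augmentations That Move Several Factors

The results of CD-RED on composite augmentations use single-factor augmentations to calibrate the planes. Affine angles can be obtained without them.

**Proposition 4** (Composite Augmentations without Calibration). *Let $k\ge1$ and $\vartheta=(k+1)^{-2}$. For every measurable $g:Q\to[-\gamma,\gamma]$ with $\gamma\le\pi/4$, there is $c\in\mathbb R^k$, depending only on $g$, with $\|c\|_1\le2\gamma(k+1)^2/M$ and*
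$$\mathcal E(c)\le\frac{35\,\varepsilon}{\alpha\lambda(\vartheta)}.$$

The loss cannot determine the direction of $c$, since $g(t)=c\cdot t$ and $F=e^{ic\cdot z}$ have zero loss for every $c$.

Stable features also control the head of any further augmentation, wherever its views stay on the data.

**Proposition 5** (Sample-Dependent Augmentations). *Let an arbitrary augmentation send $(z,w)$ to $(z^+,w^+)$, with a predicted angle $\theta$ that may depend on the sample. Put $\varepsilon^+=\mathbb E|F_\ell(z^+,w^+)-e^{i\theta}F|^2$. Suppose an event $A$ satisfies*
$$\Pr\big(A,\ (\ell,z^+,w^+)\in\cdot\,\big)\le B\,\Pr\big((\ell,z,w)\in\cdot\,\big).$$
*Then for every $c$,*
$$\mathbb E\Big[\mathbf 1_A\big|e^{i\theta}-e^{ic\cdot(z^+-z)}\big|^2\Big]\le3\varepsilon^++3(1+B)\,\mathcal E^*(c).$$

For translations of data uniform on a box, take $A$ to be the event that the view stays in the box, and $B=1$. In such cases the head is stable too, and the original unsigned margin suffices (Remark 2).

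## 5 Additional Related Work

**Approximate homomorphisms.** Zero equivariance loss is a multiplicative Pexider equation. Uniform stability of the additive equation on semigroups is classical (Nikodem, 1991). Linearity tests give average-case statements when the tester chooses its queries (Blum et al., 1993; Fleming & Yoshida, 2020). Johnson & Barron (2004) prove an additive mean-square analogue under Poincaré and Fisher information assumptions. In our setting, one variable has an arbitrary, possibly finite, law and the other is confined to a bounded set.

**Periodicity and synchronization.** Inequality (2) can be viewed as a stable, phase-valued relative of the periodicity theorem of Fine & Wilf (1965). Its proofs use the periodization of Zak (1967) and the derivative identity for box splines (de Boor et al., 1993). Passing from local to global phase agreement through a spectral gap is standard in angular synchronization (Bandeira et al., 2013), where the edge rotations are given. Here we must first show that they are linear in the latent differences.

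## 6 Conclusion

A small rotational equivariance loss implies disentanglement at the optimal rate $\varepsilon/\lambda$, for arbitrary data laws and measurable networks. Half strength is the exact connectivity threshold, and a signed margin makes the protection against collapse stable.

Our bounds concern the data law on which the loss is measured, with the loss averaged over the full augmentation distribution. We do not address optimization, the winding number of cyclic factors, or removal of the anchor in CD-RED's last proposition. The best strength for $k>1$ remains open.

## A Proofs and Remarks

### A.1 Preliminary

**Lemma 2** (From the head to the features). *If (2) holds with $K\ge1$ and $\vartheta<1$, then*
$$\int\mathcal E(c)\,dP(c)\le\frac{2K}{(1-\vartheta)^k}\cdot\frac{\varepsilon}{\alpha\lambda(\vartheta)}.$$

*Proof.* For $p,q\in\mathbb C$ there is a unit $\zeta$ such that
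$$|py-q|^2=(|p|-|q|)^2+|p||q|\,|y-\zeta|^2\qquad\text{for all }|y|=1.$$
Apply this with $y=e^{ic\cdot s}$ and with $y=h(t+s)\overline{h(t)}$. Then (2) and $K\ge1$ give
$$\int|pe^{ic\cdot s}-q|^2dP(c)\le K\operatorname{avg}_{t\in Q_s}|p\,h(t+s)-q\,h(t)|^2.\tag{3}$$

For $\xi=(z,w,\tilde w)$ put
$$\delta(\xi)=\operatorname{avg}_{t\in Q}|F_\ell(z+t,\tilde w)-h(t)F|^2.$$
Assumption 1 gives $\mathbb E\,\delta(\xi)\le\varepsilon/\alpha$.

Draw two copies $(\xi,u)$ and $(\xi',u')$, conditionally independent given $V_\vartheta$. Then $\ell'=\ell$, $\tilde w'=\tilde w$, and $s:=z'-z=\vartheta(u-u')\in2\vartheta Q$. For $t\in Q_s$, the views $(z+t+s,\tilde w)$ and $(z'+t,\tilde w')$ coincide. Since $|Q_s|\ge(1-\vartheta)^k|Q|$,
$$\operatorname{avg}_{t\in Q_s}|F\,h(t+s)-F'h(t)|^2\le2(1-\vartheta)^{-k}\big(\delta(\xi)+\delta(\xi')\big).\tag{4}$$

Let $\psi_c=e^{-ic\cdot z}F$. By conditional independence and Definition 1,
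$$\mathbb E|Fe^{ic\cdot s}-F'|^2=\mathbb E|\psi_c-\psi_c'|^2=2\,\mathbb E\operatorname{Var}(\psi_c\mid V_\vartheta)\ge2\lambda(\vartheta)\,\mathcal E(c).$$
Integrate over $P$, then apply (3) and (4). ∎

*Proof of Lemma 1.* Consider one factor with law $\mu$ and its half-strength view $y$. Cells have length between $M/5$ and $M/4$. An interval of length $M$ thus meets at most seven cells, and $y$ has density at most $7b/(NM)$.

Let $z,z'$ be conditionally independent given $y$. On $\{|z-z'|\le M/2\}$, their density with respect to $\mu\otimes\mu$ is at least
$$\frac{M/2}{M^2}\cdot\frac{NM}{7b}=\frac N{14b}.$$
Independently draw $z_j$ from $\mu$ conditioned on cell $j$, for $1\le j\le N$, and $z_0$ from $\mu$ conditioned on cell $1$. Then
$$\begin{aligned}\operatorname{Var}\psi&\le\max_j\mathbb E|\psi(z_j)-\psi(z_0)|^2\le N\sum_{j=1}^N\mathbb E|\psi(z_j)-\psi(z_{j-1})|^2\\&\le b^2N^3\iint_{|z-z'|\le M/2}|\psi(z)-\psi(z')|^2\,d\mu\,d\mu\le28\,b^3N^2\,\mathbb E\operatorname{Var}(\psi\mid y).\end{aligned}$$
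As $N\le5D/M$, this proves the bound for one factor.

A full-strength view is a half-strength view plus an independent $\pm M/2$, so its gap is no smaller. Within a cluster, the gap equals one minus the squared maximal correlation between sample and view. For independent pairs, the maximal correlation of the tuples is the largest individual one (Witsenhausen, 1975). This gives the bound in each cluster, and averaging over clusters finishes the proof. ∎

### A.2 Proof of Proposition 1

**Lemma 3** (Frequencies of an arbitrary head). *Let $k=1$ and $\vartheta=1/2$. For every measurable $h$ with $|h|=1$, some probability measure $P$ satisfies (2) with $K=21$.*

*Proof.* Rescale and translate so that $h$ is defined on $[0,2]$. The case $s=0$ is trivial, and both sides of (2) are unchanged under $(s,\zeta)\mapsto(-s,\bar\zeta)$. So it suffices to treat $0<s\le1$. Put
$$\tau=\inf_{0<s\le1,\ |\zeta|=1}\frac{\sqrt{J(s,\zeta)}}{s},\qquad\text{so that}\qquad s\tau\le\sqrt{J(s,\zeta)}.\tag{5}$$

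**Case 1: $\tau^2\ge1/7$.** Let $\phi(t)=\sin(\pi t/2)$ on $[0,2]$ and $\phi=0$ elsewhere. Then $\|\phi\|_2=1$ and $\|\phi'\|_2=\pi/2$. Take $dP=|\widehat{\phi h}(c)|^2dc/(2\pi)$. By Plancherel's theorem, the left side of (2) equals
$$\|(\phi h)(\cdot+s)-\zeta\phi h\|_2^2=\|\phi(\cdot+s)-\phi\|_2^2+\int_0^{2-s}\phi(t)\phi(t+s)\,|h(t+s)-\zeta h(t)|^2dt.$$
This is at most $\pi^2s^2/4+2J(s,\zeta)$. By (5) it is at most $(7\pi^2/4+2)J(s,\zeta)\le21J(s,\zeta)$.

**Case 2: $\tau^2<1/7$.** Choose $r\in(0,1]$ and $|v|=1$ such that $\sigma:=\sqrt{J(r,v)}/r$ has $\sigma^2<1/7$. Put $a=2-r\in[1,2)$.

*Step 1: Periodization.* Let $\Lambda=\{c:e^{icr}=v\}$. For compactly supported $p\in L^2(\mathbb R)$, define
$$\mathcal Zp=\Big(\frac1r\int p(t)e^{-ict}dt\Big)_{c\in\Lambda}\in\ell^2(\Lambda).$$
The functions $e^{ict}$, $c\in\Lambda$, form an orthonormal basis of $L^2([0,r],dt/r)$. Hence
$$\|\mathcal Zp\|^2=\frac1r\int_0^r\Big|\sum_{j\in\mathbb Z}\bar v^{\,j}p(t+jr)\Big|^2dt.$$
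If $p$ is supported on an interval of length $r$, this equals $\|p\|_2^2/r$. If $p$ is supported on $[0,a]$, the sum has at most $a/r+1=2/r$ nonzero terms, so
$$\|\mathcal Zp\|\le\sqrt2\,\|p\|_2/r.\tag{6}$$

*Step 2: Sliding windows.* For $x\in[0,a]$, let $W(x)=\mathcal Z(\mathbf 1_{[x,x+r]}h)$, a unit vector. Let $R(t)=\bar v\,h(t+r)-h(t)$ on $[0,a]$, so that $\|R\|_2^2=ar^2\sigma^2$. A change of variables gives
$$W(x)=W(0)+\mathcal Z(\mathbf 1_{[0,x]}R).\tag{7}$$
For random variables $X,Y$ with values in $[0,a]$, (6) and (7) yield
$$\|\mathbb EW(X)-\mathbb EW(Y)\|\le\sqrt{2a}\,\sigma\,\sup_t|\Pr(X>t)-\Pr(Y>t)|.\tag{8}$$

*Step 3: The mean window is large.* Let $X,X'$ be independent and uniform on $[0,a]$, and put $b=\mathbb EW(X)$. A fixed $t$ lies between $X$ and $X'$ with probability at most $1/2$. By (6) and (7),
$$1-\|b\|^2=\tfrac12\,\mathbb E\|W(X)-W(X')\|^2\le\frac{\|R\|_2^2}{2r^2}\le\sigma^2<\tfrac17.$$

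*Step 4: The effect of a shift.* Let $T_s$ multiply coordinate $c$ by $e^{ics}$. For $x\in[0,a-s]$,
$$T_sW(x+s)-\zeta W(x)=\mathcal Z\big(\mathbf 1_{[x,x+r]}\,(h(\cdot+s)-\zeta h)\big).$$
Its squared norm is the average of $|h(t+s)-\zeta h(t)|^2$ over $[x,x+r]$.

Let $Y$ be uniform on $[0,a-s]$, with $Y=0$ if $a=s$. The sum of $Y$ and an independent uniform point of $[0,r]$ lies in $[0,2-s]$. Its density is at most $1/\max\{r,a-s\}\le2/(2-s)$. Therefore
$$\mathbb E\|T_sW(Y+s)-\zeta W(Y)\|^2\le2J(s,\zeta).$$
The distribution functions of $Y$ and of $Y+s$ differ from that of $X$ by at most $s/a$. By (8) and $a\ge1$, both $\mathbb EW(Y)$ and $\mathbb EW(Y+s)$ are within $\sqrt2\,s\sigma$ of $b$. Since $T_s$ is unitary,
$$\|T_sb-\zeta b\|\le\sqrt2\,\big(\sqrt{J(s,\zeta)}+2s\sigma\big).$$
Give $c\in\Lambda$ the mass $|b_c|^2/\|b\|^2$. This probability measure $P_{r,v}$ does not depend on $(s,\zeta)$, and Step 3 gives
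$$\int|e^{ics}-\zeta|^2dP_{r,v}(c)\le\tfrac73\big(\sqrt{J(s,\zeta)}+2s\sigma\big)^2.\tag{9}$$

*Step 5: Passing to the infimum.* Take pairs $(r_n,v_n)$ as above with $\sigma_n\to\tau$. Translation is continuous in $L^2$, so $J(s,1)\to0$ as $s\to0$. By (9) with $\zeta=1$, the characteristic functions of the measures $P_{r_n,v_n}$ are equicontinuous at $0$. The measures are therefore tight. A weak subsequential limit $P$ satisfies (9) with $\tau$ in place of $\sigma$. By (5), the right side is then at most $\frac73\cdot9J(s,\zeta)=21J(s,\zeta)$. ∎

Intuition: we extend the head using the shift with the least defect per unit length. The error this creates at any other shift is no larger than a constant times that shift's own defect.

*Proof of Proposition 1.* Lemmas 2 and 3 give the constant $2\cdot21/(1/2)=84$.

If $g$ is $L$-Lipschitz, then $J(s,1)\le L^2s^2$. Divide (2) by $s^2$ and let $s\to0$. Fatou's lemma gives $\int c^2dP\le21L^2$, so $P(|c|\le7L)\ge4/7$. Some such $c$ therefore has $\mathcal E(c)\le\frac74\cdot84\,\varepsilon/(\alpha\lambda)=147\,\varepsilon/(\alpha\lambda)$. ∎

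**Remark 1** (Discrete augmentations). Suppose instead that $t\in\{-n,\dots,n\}$, each value having probability at least $\alpha/(2n+1)$. Define $\lambda$ using a uniform shift in $\{0,\dots,n\}$, and extend $g$ as a step function to $[-n-\frac12,n+\frac12]$. The shifts $s$ in Lemma 2 are then integers with $|s|\le n$, and its averages become finite averages. The first bound of Proposition 1 follows by the same proof.

### A.3 Proofs of Proposition 2 and Corollary 1

Write $\Delta_sg(t)=g(t+s)-g(t)$. Let $m(s)$ and $v(s)$ be its mean and variance under the uniform law on $Q_s$.

**Lemma 4** (One slope for all shifts). *Consider either of the following settings:*

- *(i) $k=1$, $\vartheta=1/2$, $\Gamma=2$;*
- *(ii) $k\ge1$, $\vartheta=(k+1)^{-2}$, $\Gamma=e$.*

*For every real $g\in L^2(Q)$ there is $c\in\mathbb R^k$ with*
$$|m(s)-c\cdot s|^2\le(\Gamma-1)\,v(s)\qquad\text{for all }s\in2\vartheta Q.\tag{10}$$
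*If $|g|\le\pi/4$, the point mass at any such $c$ satisfies (2) with $K=(1+\frac\pi2\sqrt\Gamma)^2$.*

*Proof.* Rescale so that $M=1$. For each $s$, (10) defines a closed convex set of slopes, and $k$ linearly independent shifts give a compact intersection. Helly's theorem states that finitely many convex sets in $\mathbb R^k$ have a common point if every $k+1$ of them do. So it suffices to satisfy (10) for any given $s_0,\dots,s_k$.

Put $a=1-(|s_0|+|s_1|)/2$ in (i) and $a=k/(k+1)$ in (ii). Let $X$ be uniform on $aQ$ and $U_0,\dots,U_k$ uniform on $[-\frac12,\frac12]$, all independent. Define
$$T=X+\sum_jU_js_j,\qquad T_j=T-(U_j+\tfrac12)s_j .$$
The choice of $a$ ensures that $T\in Q$ for all values of these variables. Hence $T_j\in Q_{s_j}$.

The density $p_j$ of $T_j$ relative to the uniform law on $Q_{s_j}$ is at most $\Gamma$:

- In (i), $T_j$ is a translated sum of two independent uniform variables whose lengths add up to $|Q_{s_j}|$. The longer has length at least $|Q_{s_j}|/2$.
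- In (ii), the summand $X$ alone gives $p_j\le a^{-k}<e$.

For smooth $g$, put $c=\mathbb E\nabla g(T)$. Integrating over $U_j$ gives
$$c\cdot s_j=\mathbb E\,\Delta_{s_j}g(T_j),\qquad j=0,\dots,k.\tag{11}$$
The right sides depend continuously on $g\in L^2(Q)$, and $\{(c\cdot s_j)_j:c\in\mathbb R^k\}$ is a closed subspace of $\mathbb R^{k+1}$. So (11) has a solution for every $g\in L^2(Q)$. By Cauchy–Schwarz and $\operatorname{avg}(p_j-1)^2\le\Gamma-1$,
$$|c\cdot s_j-m(s_j)|^2=\big|\operatorname{avg}_{Q_{s_j}}(p_j-1)\big(\Delta_{s_j}g-m(s_j)\big)\big|^2\le(\Gamma-1)\,v(s_j).$$
This proves (10).

Now let $|g|\le\pi/4$. Any two values $y,y'$ of $\Delta_sg$ differ by at most $\pi$, so $|y-y'|\le\frac\pi2|e^{iy}-e^{iy'}|$. Hence
$$v(s)\le\tfrac{\pi^2}4\operatorname{Var}(e^{i\Delta_sg})\le\tfrac{\pi^2}4J(s,\zeta).$$
By (10), $\operatorname{avg}(\Delta_sg-c\cdot s)^2\le\Gamma v(s)$. The triangle inequality in $L^2$, through $e^{i\Delta_sg}$, gives
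$$|e^{ic\cdot s}-\zeta|\le\sqrt{\Gamma v(s)}+\sqrt{J(s,\zeta)}\le\big(1+\tfrac\pi2\sqrt\Gamma\big)\sqrt{J(s,\zeta)}.\qquad∎$$

*Proof of Proposition 2.* Rescale so that $M=1$.

(a) For $0<s\le1$, the conditions (10) at $s$ and $-s$ define the same interval of slopes. Its center is
$$\frac{m(s)}s=\frac1{s(2-s)}\int_{1-s}^1\big(g(t)-g(-t)\big)\,dt\ \in\ [-2\gamma,2\gamma].\tag{12}$$
Projecting $c$ onto $[-2\gamma,2\gamma]$ does not increase its distance to any center, so (10) is preserved. Lemmas 2 and 4 bound $\mathcal E(c)$ with the constant $4(1+\pi/\sqrt2)^2<42$.

For the readout, we claim that every $p\in\mathbb C$ and $|y|\le\pi/2$ satisfy
$$|\operatorname{Arg}p-y|\le\tfrac{3\pi}2\,|p-e^{iy}|.$$
Let $d=\operatorname{Arg}p-y$, so $|d|\le3\pi/2$. If $|d|\le\pi/2$, then $|p-e^{iy}|\ge|\sin d|\ge2|d|/\pi$. Otherwise $\cos d\le0$, and $|p-e^{iy}|\ge1$. This proves the claim.

We have $|c(z-m_\ell)|\le\gamma D\le\pi/2$. Absorbing $e^{icm_\ell}$ into $\beta_\ell$, the claim gives $\mathcal R(c)\le(3\pi/2)^2\mathcal E^*(c)$. Now apply (1).

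(b) Let $p(t)=(\kappa|t|-\operatorname{sgn}(t)g(t))_+$ and $\tilde g(t)=g(t)+\operatorname{sgn}(t)p(t)$. Then $|\tilde g|\le\gamma$, $\operatorname{sgn}(t)\tilde g(t)\ge\kappa|t|$, and $0\le p\le\pi/2$. Also
$$|e^{i\tilde g}-e^{ig}|\,|F|\le p+\sqrt2\,\big||F|-1\big|.$$
With the encoder unchanged, the head $\tilde g$ therefore has loss
$$\tilde\varepsilon\le3\big(\varepsilon+\tfrac\pi2\mathcal L_{\rm sign}+2\rho\big).$$
For $\tilde g$, every center (12) is at least $\kappa$, because $\int_{1-s}^12\kappa t\,dt=\kappa s(2-s)$. Repeat (a) for $\tilde g$, projecting onto $[\kappa,2\gamma]$, and use $\alpha\lambda\le1$. ∎

*Proof of Corollary 1.* For each sample, the function $\delta$ of Lemma 2 vanishes for almost every $\tilde w$. Two linked samples therefore have a common $\tilde w$ at which it vanishes for both. By (4), $J(s,F'/F)=0$ for $s=z'-z$.

There are countably many linked pairs. So by (2), $P$-almost every $c$ satisfies $F'/F=e^{ics}$ for all of them. This proves the first claim.

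Put $q(t)=h(t)e^{-ict}$. For each linked difference $s$, we have $q(t+s)=q(t)$ almost everywhere on $Q_s$. If $G=\{0\}$, the second claim is trivial. Otherwise pick a linked difference $r>0$ and extend $q$ to an $r$-periodic function on $\mathbb R$. Every other identity holds on an interval of length $2M-|s|\ge r$, so it holds almost everywhere on $\mathbb R$. The almost-everywhere periods of a bounded measurable function form a closed group, which thus contains $G$.

Now let $g$ be continuous with $g(0)=0$. If $G=\mathbb R$, then $q\equiv1$, so $g(t)=ct$.

If $|g|\le\gamma\le\pi/4$, take for $P$ the point mass constructed in the proof of Proposition 2(a), so that $|c|\le2\gamma/M$. A linked difference $r>0$ has $q(r)=q(0)=1$ and $|g(r)-cr|\le3\gamma<2\pi$. Hence $g(r)=cr$. Continuity and $\mathcal L_{\rm theta}=0$ give $|g(r)|\ge\kappa r$, so $|c|\ge\kappa$. ∎

### A.4 Proof of Proposition 3

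Take $M=1$. Each example specifies a function $F$ of $z$ with $|F|=1$. It is realized by the aligned feature $(\omega F,\sqrt{1-\omega^2})$ on the sphere. The constant $c_0>0$ is arbitrary, so the heads in (a)–(c) can meet any range constraint.

**(a)** Use one cluster. For $0<\delta\le1$, take
$$g(t)=c_0t,\qquad F(z)=\exp\big(i(c_0z+\delta\cos(2\pi z/D))\big).$$
Then $0<\varepsilon\le4\pi^2\delta^2/(3D^2)$.

Fix $c$ and let $S(z)=\beta e^{icz}$ attain $\mathcal E(c)$. Since $\beta=\mathbb E[e^{-icz}F]$, we have $|\beta|\le1$. For $z\in[0,D/4]$, write $F_j$ and $S_j$ for the values at $z+jD/4$, and put $y=2\pi z/D\in[0,\pi/2]$. Because $S_0S_3=S_1S_2$,
$$\sum_{j=0}^3|F_j-S_j|\ge|F_0F_3-F_1F_2|=2\sin\big(\delta(\cos y+\sin y)\big)\ge\delta.$$
Integrating gives $\mathbb E|F-S|\ge\delta/4$. Hence
$$\mathcal E(c)\ge\frac{\delta^2}{16}\ge\frac{3D^2\varepsilon}{64\pi^2}.$$
Lemma 1 gives $D^2\ge1/(700\lambda)$, which proves the claim.

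**(b)** Choose rationals $r=a/n$ and $s=b/n$ with $1<r<s<2\vartheta$. Use one cluster with training points $-r,0,s$. Consecutive points have overlapping views at strength $\vartheta$, so $\lambda(\vartheta)>0$.

Let $\chi$ be smooth, odd and nondecreasing, with $\chi(t)=1/2$ for $t\ge r-1$. Put
$$g(t)=c_0t+\delta\chi(t),\qquad F(z)=\exp\Big(i\big(c_0z+\delta[\chi(z+r)+\chi(z)+\chi(z-s)]\big)\Big).$$
Within distance $1$ of a training point, only the copy of $\chi$ centered at that point varies. Hence $\varepsilon=0$.

At the three training points, the bracket equals $-1$, $0$ and $1$. If $\mathcal E(c)=0$, then
$$e^{i(c-c_0)r}=e^{i\delta}=e^{i(c-c_0)s},$$
and so $e^{ib\delta}=e^{ia\delta}$. This is false for $0<\delta<2\pi/(b-a)$. Since $\mathcal E$ is continuous and $2\pi n$-periodic, its infimum is positive.

**(c)** Let $Z$ be the finite set of training values of $z$, and fix $0<\delta<c_0$. By Dirichlet's simultaneous approximation theorem, for every $\eta>0$ there are arbitrarily large $\xi$ with $\operatorname{dist}(\xi z,2\pi\mathbb Z)\le\eta$ for all $z\in Z$. Take
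$$g(t)=c_0t+\frac\delta\xi\sin\xi t,\qquad F(z)=e^{ig(z)}.$$
Then $c_0-\delta\le g'\le c_0+\delta$. For $z\in Z$ we have $|g(z+t)-g(z)-g(t)|\le2\eta\delta/\xi$, so $\varepsilon\le4\eta^2(\delta/\xi)^2$.

The mean-square distance from $g$ to the affine functions is $(\frac12+o(1))(\delta/\xi)^2$ as $\xi\to\infty$. For large $\xi$ it is therefore at least $\varepsilon/(9\eta^2)$, and $\eta$ is arbitrary.

**(d)** With $Z$ as in (c) and $0<\delta\le1$, take
$$g(t)=\kappa\min\{1,|t|/\delta\},\qquad F(z)=\exp\big(i\kappa\min\{1,\operatorname{dist}(z,Z)/\delta\}\big).$$
Then $|g(t)|\ge\kappa|t|$ on $Q$, and $F=1$ on $Z$. For $z\in Z$ and $z+t\notin Z$, the residual vanishes once $\delta$ is small enough. Dominated convergence gives $\varepsilon\to0$ as $\delta\to0$. ∎

### A.5 Proof of Proposition 4

Apply Lemma 4(ii) and Lemma 2. Since $(1-\vartheta)^k\ge1-k\vartheta\ge3/4$, the constant is at most $\frac83(1+\frac\pi2\sqrt e)^2<35$.

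For the slope, note that $m(s)^2+v(s)\le4\gamma^2$. By (10) and Cauchy–Schwarz,
$$|c\cdot s|\le|m(s)|+\sqrt{(e-1)v(s)}\le2\gamma\sqrt e\qquad\text{for all }s\in2\vartheta Q.$$
Hence $\|c\|_1\le\gamma\sqrt e/(\vartheta M)\le2\gamma(k+1)^2/M$. ∎

### A.6 Proof of Proposition 5

Let the unit numbers $\beta_\ell$ attain $\mathcal E^*(c)$, and write $F^+=F_\ell(z^+,w^+)$. Then
$$\big|e^{i\theta}-e^{ic\cdot(z^+-z)}\big|\le\big|F-\beta_\ell e^{ic\cdot z}\big|+\big|F^+-e^{i\theta}F\big|+\big|F^+-\beta_\ell e^{ic\cdot z^+}\big|.$$
On $A$, the squares of the three terms integrate to at most $\mathcal E^*(c)$, $\varepsilon^+$ and $B\,\mathcal E^*(c)$. Squaring the sum gives the claim. ∎

**Remark 2** (When the unsigned margin suffices). Take the slope $c$ of Proposition 2(a). Suppose the augmentation of Assumption 1 itself has an event $A$ as in Proposition 5, with $\mathbb E[\mathbf 1_A|t|]>0$. Since $|g(t)-ct|\le3\gamma<\pi$, Proposition 5 and (1) give
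$$\mathbb E\big[\mathbf 1_A(g(t)-ct)^2\big]\le\nu:=C(1+B)\Big(\frac{\varepsilon}{\alpha\lambda}+\rho\Big).$$
Pointwise, $\kappa|t|\le(\kappa|t|-|g(t)|)_++|g(t)-ct|+|c||t|$. Integrating over $A$ gives
$$|c|\ge\kappa-\frac{\mathcal L_{\rm theta}+\sqrt\nu}{\mathbb E[\mathbf 1_A|t|]}.$$
So when augmented views overlap the data law, the unmodified CD-RED objective already gives stable strong disentanglement.
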